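# Gaussian Logic: Exactly Unbiased Estimation and Its Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Logic describes numerical relational data by Gaussian features, whose groundings may be dependent within a training example. Its standard estimators are consistent, and the covariance estimator is asymptotically unbiased. We assume only $m\ge6$ independent, identically distributed examples and Gaussian features with non-empty sample sets. We construct exactly unbiased estimators of the means and covariances, and bound their variance by an oracle inequality whose constants depend on neither the dimension nor the dependence. Their asymptotic variance $V$ never exceeds the standard one. In an explicit case, the mean squared error falls from order $1/m$ to $O(\log^3m/m^2)$. For non-singular covariances and features that can be grounded separately, no estimator that is unbiased with finite variance throughout the model has variance below $V/m$, at any sample size. For tree-like conjunctive features, our estimators take polynomially many arithmetic operations.

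**Keywords:** Statistical Relational Learning, Unbiased Estimation, Control Variates, Semiparametric Efficiency

## 1 Introduction

In relational domains such as gene networks, one training example contains many dependent measurements, and new examples are costly. Gaussian Logic, introduced by Kuželka, Szabóová, Holec and Železný [9], models such data by formulas whose groundings are normally distributed. The main theoretical result of [9] is that the averaged within-example moments estimate the parameters consistently. The mean estimator is unbiased, the covariance estimator is asymptotically unbiased, and both are tractable for tree-like features. These estimators are a form of within-cluster resampling [6], and they ignore what normality says about higher moments.

It is known that information about marginal distributions can reduce variance. Bickel, Ritov and Wellner [2] treat known marginals under a regularity condition, and Liu et al. [11] give finite-sample bounds for known marginals on finite sets. The work closest to ours concerns parametric marginals. Peng and Schick [15] improve the marginal estimators in bivariate models. Medovikov, Panchenko and Prokhorov [13] attain the semiparametric bound for vectors of fixed length, assuming a smooth copula density and conditions on a sieve. Both allow non-normal families, and their guarantees are asymptotic. To our knowledge, no earlier estimator in these models is both efficient and exactly unbiased.

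In this paper we show that, for Gaussian features, the whole variance reduction is available with no bias. Theorem 1 gives an exactly unbiased estimator and a finite-sample variance bound with absolute constants, under arbitrary dependence within examples. Theorem 2 shows that its asymptotic variance is optimal among estimators valid for all Gaussian features, provided the covariances are non-singular and the features can be grounded separately. A vector with normal margins and an arbitrary copula is a special case. The main tool is a zero-mean statistic that removes the quadratic part of a function under the *unknown* normal distribution, with an error of order $1/m$ in every dimension.

## 2 A Probabilistic Framework

We use the notions of [9]. An *example* $e=(H,\theta)$ consists of a finite Herbrand interpretation $H$ and a vector $\theta$ of real values for its distinguished constants $\mathsf r_1,\mathsf r_2,\dots$. A *feature* $\varphi$ is a formula with distinguished variables $R_1,\dots,R_d$. A *grounding* is a substitution for its free variables that makes $\varphi$ true in $H$ and sends the distinguished variables, and only those, to distinguished constants. Each grounding selects a vector in $\mathbb R^d$. The multi-set of these vectors is the *sample set* $\mathcal S(\varphi,e)$. For instance,
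$$g(G_1,R_1)\wedge g(G_2,R_2)\wedge expr(G_1,G_2)\tag{1}$$
collects the expression levels of all regulator–target pairs in a gene network.

Fix features $\varphi_1,\dots,\varphi_k$ of dimensions $d_1,\dots,d_k$. The case $k=1$ is that of [9, Section 3]. Let $\mathcal G$ be the class of distributions $P$ of examples under which every $\varphi_l$ is a *Gaussian feature*: its sample set is almost surely non-empty, and a uniform draw from it has a normal distribution $\gamma_l=N(\mu_l,\Sigma_l)$, possibly singular. The training examples $e_1,\dots,e_m$ are independent with distribution $P\in\mathcal G$.

Let $X_{il}$ be conditionally independent uniform draws from the sets $\mathcal S(\varphi_l,e_i)$. For fixed $l$, the vectors $X_{1l},\dots,X_{ml}$ are independent with law $\gamma_l$. We often write a statistic as a conditional expectation of a function of these draws, given the examples. By Jensen's inequality, this does not increase the $L^q$ norm $\|\cdot\|_q$.

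Write $\nu_e^l$ for averaging over $\mathcal S(\varphi_l,e)$. For a tuple $f=(f_1,\dots,f_k)$ with $f_l\in L^2(\gamma_l)$, and a set $I$ of indexes, put
$$\nu_ef=\sum_l\nu^l_ef_l,\qquad \nu_If=\frac1{|I|}\sum_{i\in I}\nu_{e_i}f,\qquad \|f\|=\sum_l\|f_l\|_{L^2(\gamma_l)}.$$
Then $\|\nu_ef\|_2\le\|f\|$.

To treat all parameters at once, we estimate a linear combination
$$\tau=\sum_l\big(b_l^T\mu_l+\operatorname{tr}(A_l\Sigma_l)\big),$$
where the matrices $A_l$ are symmetric. With it we associate the tuple $\psi$ given by
$$\psi_l(x)=b_l^T(x-\mu_l)+(x-\mu_l)^TA_l(x-\mu_l)-\operatorname{tr}(A_l\Sigma_l).$$
The squared norm of $\psi_l$ is $b_l^T\Sigma_lb_l+2\operatorname{tr}((A_l\Sigma_l)^2)$.

Let $\mu_{il}$ and $\Sigma_{il}$ be the mean and covariance of the uniform distribution on $\mathcal S(\varphi_l,e_i)$. For $|I|=n\ge2$, the estimators of [9] are
$$\hat\mu_{I,l}=\frac1n\sum_{i\in I}\mu_{il},\qquad 
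\hat\Sigma_{I,l}=\frac1n\sum_{i\in I}\big(\Sigma_{il}+\mu_{il}\mu_{il}^T\big)-\hat\mu_{I,l}\hat\mu_{I,l}^T .$$
We also use the conditional expectation of the usual unbiased sample covariance of the draws,
$$\bar\Sigma_{I,l}=\hat\Sigma_{I,l}+\frac1{n(n-1)}\sum_{i\in I}(\mu_{il}-\hat\mu_{I,l})(\mu_{il}-\hat\mu_{I,l})^T .$$
Let $\bar\tau_I$ be obtained by substituting $\hat\mu_{I,l}$ and $\bar\Sigma_{I,l}$ into $\tau$. Expansion gives
$$\bar\tau_I-\tau=\nu_I\psi-r_I,\qquad r_I=\sum_l\frac1{n(n-1)}\sum_{i\ne j\in I}(\mu_{il}-\mu_l)^TA_l(\mu_{jl}-\mu_l).\tag{2}$$
The $l$-th term of $r_I$ has mean zero. Replacing the example means by the draws bounds its second moment by $2\operatorname{tr}((A_l\Sigma_l)^2)/(n(n-1))$. Hence $\|r_I\|_2\le\sqrt2\,\|\psi\|/n$. Both $\bar\tau_I$ and the estimator of [9] therefore have asymptotic variance
$$V_0(P)=\mathbf E(\nu_e\psi)^2 .$$

Finally, let $\mathcal W$ be the space of tuples whose $l$-th component is orthogonal in $L^2(\gamma_l)$ to all polynomials of degree at most two. Let $\Pi$ be the componentwise orthogonal projection onto $\mathcal W$. Define
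$$V(P)=\inf_{h\in\mathcal W}\mathbf E\big(\nu_e(\psi-h)\big)^2\ \le\ V_0(P).$$

## 3 Parameter Estimation

We would like to subtract $\nu_Ih$ from $\bar\tau_I$ for a good $h\in\mathcal W$. But $\mathcal W$ depends on the unknown parameters, and substituting estimates for them generally causes bias. We first construct a statistic that avoids this.

Let $|I|=n$ be even. Choose $\varepsilon\in\{-1,1\}^I$ uniformly among the vectors with sum zero, independently of everything else, and put
$$a_i=\frac{1+\varepsilon_i\sqrt{n-1}}{n}.$$
Then $\sum a_i=\sum a_i^2=1$, so $\sum_{i\in I}a_iX_{il}$ has law $\gamma_l$ exactly. Define
$$U_If=\sum_l\mathbf E\Big[f_l\Big(\sum_{i\in I}a_iX_{il}\Big)\,\Big|\,(e_i)_{i\in I}\Big],\qquad D_If=\nu_If-U_If .$$
These are functions of the observed examples alone. The construction draws on the stability property in Pólya's characterization of the normal law [16], on half-sample replication [12], and on unbiased estimation of normal expectations [8].

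**Lemma 1.** *For every $P\in\mathcal G$ and every square-integrable tuple $f$,*
$$\mathbf ED_If=0,\qquad D_If=\nu_I(\Pi f)-U_I(\Pi f),\qquad \|U_I(\Pi f)\|_2\le\frac{4\|\Pi f\|}{n}.$$

The proofs of the lemmas are in the Appendix.

We apply Lemma 1 to complex exponentials. A *dictionary* is a list of triples $(l_j,\omega_j,w_j)$, $j=1,\dots,p$, with $\omega_j\in\mathbb R^{d_{l_j}}$, $w_j\ge0$ and $\sum w_j^2\le1$. Let $F_j$ be the tuple whose only non-zero component is the $l_j$-th, equal to $w_j\exp(\mathrm i\omega_j^Tx)$. We identify $\mathbb C^p$ with $\mathbb R^{2p}$ and write $\beta\cdot F$ for the real inner product. Then
$$\|\beta\cdot\Pi F\|\le\|\beta\cdot F\|\le|\beta|.$$
By the generating function of the Hermite polynomials, the non-zero component of $\Pi F_j$ is $w_jh_{s_j,v_j}(\omega_j^Tx)$. Here $s_j=\omega_j^T\mu_{l_j}$, $v_j=\omega_j^T\Sigma_{l_j}\omega_j$ and
$$h_{s,v}(t)=\exp(\mathrm it)-\exp(\mathrm is-v/2)\Big(1+\mathrm i(t-s)-\tfrac12\big((t-s)^2-v\big)\Big).\tag{3}$$

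The coefficients $\beta$ are learned by cross-fitting, as in [3]. Let $m\ge6$ and $\log^2m/m\le\lambda\le1$. Put $n=2\lfloor m/6\rfloor$ and $B=4\log m$, and fix three disjoint sets of $n$ indexes. For each of their three cyclic orderings $(I,J,K)$, do the following.

1. From $J$, compute $\hat s_j=\omega_j^T\hat\mu_{J,l_j}$ and $\hat v_j=\omega_j^T\bar\Sigma_{J,l_j}\omega_j$. Let $\hat\psi$ be $\psi$ with $\mu_l$ replaced by $\hat\mu_{J,l}$ and $\Sigma_l$ replaced by $2\bar\Sigma_{J,l}-\hat\Sigma_{J,l}$. Define
$$y(e)=\nu_e\hat\psi,\qquad z_j(e)=w_j\operatorname{clip}\big(\nu_e^{l_j}h_{\hat s_j,\hat v_j}(\omega_j^T\,\cdot)\big),$$
where $\operatorname{clip}$ projects onto the complex disc of radius $B$.
2. From $K$, compute the minimizer $\hat\beta$ of $\frac1n\sum_{i\in K}(y(e_i)-\beta\cdot z(e_i))^2+\lambda|\beta|^2$.
3. From $I$, compute $\bar\tau_I-\hat\beta\cdot D_IF$.

The estimator $\tilde\tau$ is the average of the three results. It is linear in the coefficients $(b_l,A_l)$. So it defines estimators $\tilde\mu_l$ and $\tilde\Sigma_l$ that serve all targets $\tau$ simultaneously.

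Throughout, $C$ denotes an absolute constant that may change from line to line. Put
$$L(\beta)=\mathbf E\big(\nu_e(\psi-\beta\cdot\Pi F)\big)^2+\lambda\big(|\beta|^2+\|\psi\|^2\big),\qquad \eta=\Big(\frac{\log^2m}{\lambda m}\Big)^{1/4}\le1 .$$

**Theorem 1.** *Let $m\ge6$ and $\log^2m/m\le\lambda\le1$. For every $P\in\mathcal G$ and every dictionary,*
$$\mathbf E\tilde\mu_l=\mu_l,\qquad\mathbf E\tilde\Sigma_l=\Sigma_l\qquad(l=1,\dots,k),$$
*and every target $\tau$ satisfies*
$$\operatorname{Var}\tilde\tau\le\frac{1+C\eta}{m}\,\min_\beta L(\beta).\tag{4}$$

The constant does not depend on $P$, the features, their dimensions or the dictionary. Taking $\beta=0$ bounds the variance by $(1+C\eta)(V_0(P)+\lambda\|\psi\|^2)/m$, which limits the loss when the dictionary is useless.

Let $\beta_*$ minimize $L$, and put $L_*=L(\beta_*)$. The proof needs one more lemma.

**Lemma 2.** $\mathbf EL(\hat\beta)\le(1+C\eta^2)L_*$.

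*Proof of Theorem 1.* The vector $\hat\beta$ is square-integrable by Lemma 2, and it is independent of the examples in $I$. Thus (2) and Lemma 1 show that each of the three results is unbiased. They also give
$$\tilde\tau-\tau=\nu_{I\cup J\cup K}(\psi-\beta_*\cdot\Pi F)+\frac13\sum_{(I,J,K)}\Big(U_I(\hat\beta\cdot\Pi F)-r_I-\nu_I\big((\hat\beta-\beta_*)\cdot\Pi F\big)\Big).\tag{5}$$
The first term is an average of $3n$ independent centred variables. Its $L^2$ norm is at most $\sqrt{L_*/(3n)}$.

We have $\lambda\|\psi\|^2\le L_*$ and $\lambda\mathbf E|\hat\beta|^2\le CL_*$. Conditioning on $\hat\beta$ and using Lemma 1, we get
$$\|U_I(\hat\beta\cdot\Pi F)\|_2+\|r_I\|_2\le\frac Cn\sqrt{L_*/\lambda}\le C\eta\sqrt{L_*/n}.$$
Since $L$ is quadratic with minimizer $\beta_*$, every fixed $\beta$ satisfies
$$\mathbf E\big(\nu_e((\beta-\beta_*)\cdot\Pi F)\big)^2\le L(\beta)-L_* .$$
By independence and Lemma 2, the last term in the brackets of (5) has $L^2$ norm at most $C\eta\sqrt{L_*/n}$. The triangle inequality and $m/(3n)\le1+10/m\le1+C\eta$ now give (4). $\square$

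The *standard choice* of the tuning parameters is as follows. Enumerate all pairs $(l,\omega)$ with $\omega\in\mathbb Q^{d_l}$, and keep the first $m$. Put $w_j=1/(2j)$ and $\lambda=\min\{1,\log^3m/m\}$. Then $\lambda\to0$ and $\eta\to0$.

**Corollary 1.** *With the standard choice, every $P\in\mathcal G$ satisfies*
$$m\operatorname{Var}\tilde\tau\to V(P),\qquad\sqrt m(\tilde\tau-\tau)\Rightarrow N(0,V(P)).$$
*If $Q_m\in\mathcal G$ converges to $P$ in total variation, then $\limsup_m m\,\mathbf E_{Q_m}(\tilde\tau-\tau(Q_m))^2\le V(P)$.*

*Proof.* Exponentials with rational frequencies span a dense subspace of $L^2(\gamma_l)$, by uniqueness and continuity of Fourier transforms. So the tuples $\beta\cdot\Pi F$, with $\beta$ finitely supported, are dense in $\mathcal W$. Each such $\beta$ is eventually available, and its penalty tends to zero. Hence $L_*\to V(P)$.

Let $g_*$ be the residual of $\nu_e\psi$ after projection onto the closure of $\{\nu_eh:h\in\mathcal W\}$ in $L^2(P)$. By Pythagoras' theorem, $\nu_e(\psi-\beta_*\cdot\Pi F)\to g_*$ in $L^2(P)$. The bounds on (5) then show that
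$$\sqrt m(\tilde\tau-\tau)-m^{-1/2}\sum_{i=1}^m g_*(e_i)\to0\quad\text{in }L^2.$$
Since $g_*$ is centred with variance $V(P)$, the first two claims follow.

For the last claim, fix a finitely supported $\beta$. The normal parameters of $Q_m$ converge to those of $P$. By (3), each component of $\psi-\beta\cdot\Pi F$ is a fixed bounded function plus a quadratic polynomial with converging coefficients. Jensen's inequality bounds the fourth moments of $\nu_e(\psi-\beta\cdot\Pi F)$ uniformly, so its second moments under $Q_m$ converge to the one under $P$. Apply (4) and take the infimum over $\beta$. $\square$

The definition of $U_I$ involves exponentially many terms, but the tractability established in [9] is preserved.

**Proposition 1.** *For tree-like conjunctive features, all $\tilde\mu_l$ and $\tilde\Sigma_l$ can be computed with a number of real arithmetic operations and evaluations of elementary functions that is polynomial in $p$ and in the combined size of the features and the examples.*

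The algorithm is given in the Appendix.

## 4 Lower Bounds

We now show that $V(P)$ cannot be lowered, even by an estimator that inspects the whole relational structure.

Call the features *separable* if there is a structure $H_0$ in which each has exactly one grounding, and all the selected distinguished constants are different, within and across features. For example, (1) is separable with $H_0=\{g(g_1,\mathsf r_1),g(g_2,\mathsf r_2),expr(g_1,g_2)\}$. Write $\iota(x_1,\dots,x_k)$ for the example on $H_0$ whose sample sets are $\{x_1\},\dots,\{x_k\}$, with any remaining values set to zero. We use $\iota$ also for the induced map on measures.

**Theorem 2.** *Let the features be separable, and let $P\in\mathcal G$ have non-singular $\Sigma_1,\dots,\Sigma_k$.*

*(a) For every $m$, every estimator $T$ that is unbiased for $\tau$ and has finite variance under all distributions in $\mathcal G$ satisfies*
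$$\operatorname{Var}_PT\ge V(P)/m .$$

*(b) For arbitrary estimators $T_m$ and every $\delta>0$,*
$$\liminf_{m\to\infty}\ \sup_{Q\in\mathcal G,\ \mathrm{TV}(Q,P)\le\delta}m\,\mathbf E_Q(T_m-\tau(Q))^2\ge V(P).$$

By Theorem 1 and Corollary 1, $\tilde\tau$ is among the estimators in (a) and attains the bound asymptotically. It also attains (b) as $\delta\to0$.

Part (a) combines tilting with the Cramér–Rao inequality, as Hansen [4] does for linear models; see also [10]. The difficulty here is that a tilted distribution must keep its marginals exactly normal, although $P$ has no regularity. The next lemma achieves this by mixing in examples on $H_0$. Put $P^0=\iota(\gamma_1\otimes\dots\otimes\gamma_k)$ and $\bar P=(P+P^0)/2\in\mathcal G$.

**Lemma 3.** *Under the assumptions of Theorem 2, let $\psi\ne0$ and $0<\epsilon<1$. There are $P^M\in\mathcal G$, $M=1,2,\dots$, with the same normal parameters as $P$, such that:*

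1. *the densities $dP^M/d\bar P$ are uniformly bounded and converge almost everywhere to the density of $(1-\epsilon)P+\epsilon P^0$;*
2. *$\liminf_MV(P^M)\ge(1-\epsilon)V(P)$;*
3. *for every $M$ and $\epsilon'>0$ there is a path $P_t\in\mathcal G$ with $P_0=P^M$ whose density $dP_t/dP_0$ has an $L^2(P_0)$-derivative $S$ at $t=0$, and*
$$\frac{d}{dt}\tau(P_t)\Big|_{t=0}=V(P^M)>0,\qquad 0<\mathbf E_{P_0}S^2\le V(P^M)+\epsilon' .$$

*Proof of Theorem 2.* We may assume $\psi\neq0$.

(a) Differentiate $\mathbf E_{P_t}T=\tau(P_t)$ along the path of Lemma 3. The Cauchy–Schwarz inequality gives
$$V(P^M)^2\le m\operatorname{Var}_{P^M}(T)\,(V(P^M)+\epsilon').$$
Thus $m\operatorname{Var}_{P^M}T\ge V(P^M)$. Let $M\to\infty$ and then $\epsilon\to0$. The variances converge by dominated convergence, because $T$ is square-integrable under $\bar P^{\otimes m}$.

(b) For small $\epsilon$, large $M$ and small $|t|$, the path lies within distance $\delta$ of $P$. It is differentiable in quadratic mean. For such a one-dimensional model, the local asymptotic minimax theorem [18, Theorem 8.11] bounds the limiting normalized maximal risk from below by $(d\tau/dt)^2/\mathbf ES^2$. Let $\epsilon'\to0$, $M\to\infty$ and $\epsilon\to0$, in this order. $\square$

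A vector with normal margins and an unknown copula corresponds to features $p_l(R_1)$ on the single structure $H_0=\{p_1(\mathsf r_1),\dots,p_k(\mathsf r_k)\}$. The proof then never leaves $H_0$, so both theorems hold in that model too.

## 5 A Case Study

The following synthetic case shows that the gain can change the order of the error. Let $\phi$ be the standard normal density. Each example contains $N$ genes and has one of two equally likely types $\sigma=\pm1$. Given the type, the expression levels are independent with density
$$\phi(x)\big(1+\tfrac\sigma2\sin x\big).$$
The feature $g(G,R_1)$ is Gaussian with law $\gamma=N(0,1)$. We estimate its mean, so $\psi(x)=x$.

For centred $f$, and with inner products taken in $L^2(\gamma)$,
$$\mathbf E(\nu_ef)^2=\frac{N-1}{4N}\langle f,\sin\rangle^2+\frac{\|f\|^2}{N}.$$
Since $\langle x,\sin\rangle=\exp(-1/2)$, the estimator of [9] has variance at least $\exp(-1)/(4m)$, however large $N$ is.

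Now take $h=\Pi\sin=\sin x-\exp(-1/2)\,x$. Its squared norm is
$$\|h\|^2=\tfrac12(1-\exp(-2))-\exp(-1)>0.064.$$
The function $f=x-\exp(-1/2)\,h/\|h\|^2$ is orthogonal to $\sin$ and has $\|f\|^2<7$. Use the standard choice with $\omega_1=1$. Theorem 1 gives
$$\mathbf E(\tilde\mu-\mu)^2\le C\Big(\frac1{mN}+\frac{\log^3m}{m^2}\Big)\tag{6}$$
for all $m\ge6$ and all $N$. For $N\ge m$, this is the square of the standard mean squared error, up to a factor $O(\log^3m)$.

This case can also be made to satisfy the wider modelling assumption of [9] that $\theta$ is normal given $H$. It suffices to write both densities as countable mixtures of normal densities and to record each gene's component in $H$. (Normal mixtures that are themselves normal were studied by Teicher [17].)

To obtain such a mixture, let $u\ge c\phi$ be continuous and integrable, with $c>0$. Multiply $u/3$ by a continuous compactly supported cut-off that retains three quarters of its integral. Convolve with a sufficiently narrow normal density, and discretize the mixing measure finely. This gives a finite positive combination $q$ of normal densities with $\int q\ge\frac14\int u$ and $q\le u/2$. The latter holds by uniform approximation on a compact neighbourhood of the support, and by the normal tail bound outside it. Repeating the step with $u-q$ exhausts $u$.

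There is not always a gain. Suppose that $\theta$ is normal given $H$, and that every individual grounding of $\varphi_l$ has law $\gamma_l$ given $H$. For two groundings $X,X'$, the conditional expectation of a quadratic in $X$ given $X'$ and $H$ is a quadratic in $X'$. Hence $\nu_e\psi$ is uncorrelated with $\nu_eh$ for all $h\in\mathcal W$, and $V(P)=V_0(P)$.

## 6 Conclusions and Future Work

We have strengthened the consistency result of Gaussian Logic to exact unbiasedness with a finite-sample oracle inequality, while keeping tractability for tree-like features. For separable features with non-singular covariances, the asymptotic variance is the best possible over $\mathcal G$.

Three limitations remain. The matrix $\tilde\Sigma_l$ need not be positive semidefinite; projecting it onto that cone does not increase its Frobenius error but may introduce bias. We give no uniform rate for the convergence of $L_*$ to $V(P)$, since this depends on the dictionary. Finally, the lower bounds concern $\mathcal G$, and stronger assumptions on $\theta$ given $H$ may permit smaller errors.

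## Appendix

We use two standard facts about normal vectors [7].

*Mehler's formula.* Let $W,W'$ be jointly normal, each with law $\gamma=N(\mu,\Sigma)$, and with cross-covariance $\rho\Sigma$. Then $\mathbf Eh(W)h(W')=\sum_j\rho^j\|h^{(j)}\|^2$, where $h^{(j)}$ is the Hermite component of $h$ of degree $j$. The singular case reduces to the non-singular one on the support of $\gamma$.

*Hypercontractivity.* A polynomial $Y$ of degree at most two in normal variables satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ for $q\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

### Proof of Lemma 1

By the triangle inequality it suffices to treat one feature, so we drop the index $l$. Both $\nu_If$ and $U_If$ have expectation $\gamma f$, which proves the first claim.

For $i\ne j$ we have $\mathbf E\varepsilon_i\varepsilon_j=-1/(n-1)$. Therefore
$$\mathbf Ea_i=\frac1n,\qquad\mathbf Ea_i^2=\frac1n,\qquad\mathbf Ea_ia_j=0\quad(i\ne j).\tag{7}$$
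For a polynomial $q$ of degree at most two and arbitrary points $x_i$, it follows that
$$\mathbf E_a\,q\Big(\sum_i a_ix_i\Big)=\frac1n\sum_i q(x_i).$$
So $D_Iq=0$. Since $f-\Pi f$ is such a polynomial, the second claim follows.

Let $h=\Pi f$, let $a'$ be an independent copy of $a$, and put $\rho=\sum a_ia_i'\in[-1,1]$. Jensen's inequality and Mehler's formula give
$$\mathbf E(U_Ih)^2\le\mathbf E\,h\Big(\sum a_iX_i\Big)h\Big(\sum a_i'X_i\Big)=\sum_{j\ge3}\mathbf E\rho^j\,\|h^{(j)}\|^2 .$$
Write $\rho=1/n+Z$, where $Z=(n-1)n^{-2}\sum\varepsilon_i\varepsilon_i'$ is symmetric. By (7), $\mathbf E\rho^2=1/n$, so $\mathbf EZ^2\le1/n$.

Given $\varepsilon$, the sum $\sum\varepsilon_i\varepsilon_i'$ is twice a sum of $n/2$ signs sampled without replacement from a balanced population. Sampling with replacement can only increase the expectation of a convex function of such a sum [5, Theorem 4]. Hence $\mathbf EZ^4\le n^{-4}\cdot16\cdot3(n/2)^2=12/n^2$. Thus
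$$0\le\mathbf E\rho^3\le\frac1{n^3}+\frac3{n^2},\qquad\mathbf E\rho^4\le\frac1{n^4}+\frac6{n^3}+\frac{12}{n^2}.$$
Both bounds are at most $16/n^2$, and $|\mathbf E\rho^j|\le\mathbf E\rho^4$ for $j\ge4$. This proves the third claim. $\square$

### Proof of Lemma 2

Let $\mathbf E_J$ denote conditional expectation given the examples in $J$, and let $e$ be a fresh example. Note that $m/6\le n\le m/3$.

*Step 1: the regressors.* Put $\Delta^2=\mathbf E_J|z(e)-\nu_e\Pi F|^2$. We claim that $\|\Delta\|_4\le Cm^{-1/2}$.

Write $\Delta^2=\sum w_j^2\Delta_j^2$, where $\Delta_j$ is the corresponding error in the $j$-th complex coordinate without its weight. By Minkowski's inequality, it suffices to bound each $\|\Delta_j\|_4$. Fix $j$, and drop it from $s,v,\omega$ and their estimates. If $v=0$, then $\Delta_j=0$ almost surely. Otherwise put
$$\xi=\frac{\omega^Tx-s}{\sqrt v},\qquad t_1=\frac{\hat s-s}{\sqrt v},\qquad t_2=\frac{\hat v-v}{v}.$$
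The variables $t_1$ and $t_2$ are conditional expectations of variables with laws $N(0,1/n)$ and $\chi^2_{n-1}/(n-1)-1$. Their $L^8$ norms are therefore at most $Cm^{-1/2}$. So the event $\mathcal E=\{|t_1|,|t_2|\le1/2\}$ fails with probability at most $Cm^{-4}$.

From (3) we have $|h_{s,v}|\le3+\xi^2$. The squared $L^2$ error caused by clipping $\nu_eh_{s,v}$ is thus at most
$$\mathbf E(3+\xi^2-B)_+^2\le C\exp(-B/4)=C/m .$$
The term subtracted in $h_{\hat s,\hat v}$ equals
$$\exp\Big(\mathrm i(s+\sqrt v\,t_1)-\frac{v(1+t_2)}2\Big)\Big(1+\mathrm i\sqrt v(\xi-t_1)-\frac v2\big((\xi-t_1)^2-1-t_2\big)\Big).$$
For $|t_1|,|t_2|\le1/2$, its derivatives in $t_1$ and $t_2$ are bounded by
$$C(1+v)^2\exp(-v/4)(1+\xi^2)\le C(1+\xi^2).$$
Clipping is 1-Lipschitz, so on $\mathcal E$ we have $\Delta_j\le C(|t_1|+|t_2|+m^{-1/2})$. Outside $\mathcal E$ we still have $\Delta_j\le B+1$. Hence $\mathbf E\Delta_j^4\le Cm^{-2}$, which proves the claim.

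*Step 2: the response.* Put $\Delta'=\|\hat\psi-\psi\|$. We claim that $\|\Delta'\|_4\le Cm^{-1/2}\|\psi\|$. By the triangle inequality it suffices to treat one feature.

Let $u=\hat\mu_J-\mu$. Expansion gives $u^TAu-\operatorname{tr}(A(\bar\Sigma_J-\hat\Sigma_J))=r_J$. Together with (2), this yields
$$\hat\psi(x)-\psi(x)=-\nu_J\psi+2r_J-2u^TA(x-\mu).$$
Therefore $\Delta'\le|\nu_J\psi|+2|r_J|+2|\Sigma^{1/2}Au|$. Each of $\nu_J\psi$, $r_J$ and $\Sigma^{1/2}Au$ is the conditional expectation of a polynomial of degree at most two in the draws. Each of these polynomials has $L^2$ norm at most $\|\psi\|/\sqrt n$. Hypercontractivity proves the claim.

*Step 3: ridge regression.* This step is a leave-one-out argument of the kind used in [19, 14]. Condition on $J$ and put
$$\tilde L(\beta)=\mathbf E_J(y(e)-\beta\cdot z(e))^2+\lambda(|\beta|^2+\|\psi\|^2),\qquad\kappa=\frac{B^2}{\lambda n}.$$
We have $|z|\le B$, $\lambda\le B^2$ and $1/n\le\kappa\le C\eta^4$.

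Let $(y_i,z_i)$, $i\le n$, be the training pairs, and add an independent pair $(y_{n+1},z_{n+1})$. Let $\beta^+$ minimize
$$\Phi(\beta)=\sum_{i\le n+1}(y_i-\beta\cdot z_i)^2+n\lambda|\beta|^2 .$$
Put $\varrho=y_{n+1}-\beta^+\cdot z_{n+1}$ and $\Gamma=\sum_{i\le n}z_iz_i^T+n\lambda\,\mathrm{Id}$. The normal equations give $\hat\beta=\beta^+-\varrho\,\Gamma^{-1}z_{n+1}$. Hence the vectors
$$(y_{n+1}-\hat\beta\cdot z_{n+1},\ \sqrt\lambda\,\hat\beta)\qquad\text{and}\qquad(\varrho,\ \sqrt\lambda\,\beta^+)$$
differ in norm by at most $2\kappa|\varrho|$. By exchangeability,
$$\mathbf E_J(\varrho^2+\lambda|\beta^+|^2)\le\frac1n\mathbf E_J\Phi(\beta^+)\le\frac1n\mathbf E_J\Phi(\beta_*).$$
It follows that
$$\mathbf E_J\tilde L(\hat\beta)\le(1+2\kappa)^2(1+1/n)\,\tilde L(\beta_*)\le(1+2\kappa)^3\,\tilde L(\beta_*).\tag{8}$$

*Step 4: comparison.* Put $\zeta^2=(\Delta^2+\Delta'^2/\|\psi\|^2)/\lambda$. If $\|\psi\|=0$, then $\Delta'=0$ almost surely and we omit that term. Steps 1 and 2 give $\|\zeta\|_4\le C(\lambda m)^{-1/2}\le C\eta^2$. For every $\beta$,
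$$\Big|\sqrt{L(\beta)}-\sqrt{\tilde L(\beta)}\Big|\le\Delta'+\Delta|\beta|\le\zeta\sqrt{\lambda(|\beta|^2+\|\psi\|^2)} .$$
So each of $L$ and $\tilde L$ is at most $(1+\zeta)^2$ times the other. Since $\zeta$ depends only on $J$, (8) gives
$$\mathbf EL(\hat\beta)\le(1+2\kappa)^3\,\mathbf E(1+\zeta)^4\,L_*\le(1+C\eta^2)L_* .\qquad\square$$

### Proof of Lemma 3

Write $\langle f,f'\rangle=\sum_l\gamma_l(f_lf_l')$. Let $\alpha(e)=1-\epsilon$ if all vectors in all sample sets of $e$ have norm at most $M$, and let $\alpha(e)=0$ otherwise. For $g\in L^2(P)$, define
$$\Lambda_lg(x)=\mathbf E_P[\alpha(e)g(e)\mid X_l=x],$$
where $X_l$ is a uniform draw from $\mathcal S(\varphi_l,e)$. The operator $\Lambda_l$ has norm at most $1-\epsilon$ on $L^2$ and on $L^\infty$, and $\Lambda_lg(x)=0$ for $|x|>M$.

Put $q_l=1-\Lambda_l1\in[\epsilon,1]$ and $\pi=1-\mathbf E_P\alpha=\gamma_l(q_l)$. Define
$$P^M=\alpha P+\pi\,\iota\Big(\bigotimes_l\frac{q_l\gamma_l}{\pi}\Big).$$
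We call the two summands the first and second *branch*. Under $P^M$, a draw from the $l$-th sample set has law $(\Lambda_l1+q_l)\gamma_l=\gamma_l$.

*Claim 1.* Sample sets are finite. So, as $M\to\infty$, we have $\alpha\to1-\epsilon$, $q_l\to\epsilon$ almost everywhere, and $\pi\to\epsilon$. Moreover $P^M\le P+\epsilon^{1-k}P^0$. This proves the claim.

*Claim 2.* If all components of $f$ are centred, independence on the second branch gives
$$\mathbf E_{P^M}(\nu_ef)^2\ge\sum_l\min_c\gamma_l\big(q_l(f_l-c)^2\big)\ge\epsilon\langle f,f\rangle .$$
Hence the infimum defining $V(P^M)$ is positive and is attained at some $f^M\in\psi+\mathcal W$. Also $\epsilon\langle f^M,f^M\rangle\le V(P^M)\le\|\psi\|^2$.

Take a subsequence along which $V(P^M)$ tends to its lower limit and $f^M$ converges weakly to some $f^\infty\in\psi+\mathcal W$. Let $\alpha_0$ be the function $\alpha$ for a fixed radius. For large $M$ we have $V(P^M)\ge\mathbf E_P[\alpha_0(\nu_ef^M)^2]$. Weak lower semicontinuity gives
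$$\liminf_MV(P^M)\ge\mathbf E_P[\alpha_0(\nu_ef^\infty)^2].$$
Letting the fixed radius grow proves the claim.

*Claim 3.* Fix $M$ and write $f=f^M$. Define $s_l(x)=\mathbf E_{P^M}[\nu_ef\mid X_l=x]$, so that $\langle s,f'\rangle=\mathbf E_{P^M}[\nu_ef\,\nu_ef']$ for every tuple $f'$. Minimality of $f$ shows that $s\perp\mathcal W$. Also $\gamma_l(s_l)=\mathbf E_{P^M}\nu_ef=0$.

Each $s_l$ is therefore a centred polynomial of degree at most two. As $\Sigma_l$ is non-singular, $s_l$ is the score at $t=0$ of a family $\gamma_{l,t}=N(\mu_l+t\dot\mu_l,\Sigma_l+t\dot\Sigma_l)$. Along these families,
$$\frac{d\tau}{dt}\Big|_{t=0}=\langle s,\psi\rangle=\langle s,f\rangle=V(P^M).$$

For a bounded function $g$ of the example, put
$$q_{l,t}=\frac{d\gamma_{l,t}}{d\gamma_l}-\Lambda_l(1+tg),\qquad\pi_t=\gamma_l(q_{l,t})=\pi-t\,\mathbf E_P[\alpha g],$$
$$P_t=\alpha(1+tg)P+\pi_t\,\iota\Big(\bigotimes_l\frac{q_{l,t}\gamma_l}{\pi_t}\Big).$$
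For small $|t|$, the functions $q_{l,t}$ are positive. Indeed, on the ball of radius $M$ they converge uniformly to $q_l\ge\epsilon$, and outside it they equal $d\gamma_{l,t}/d\gamma_l$. Thus $P_t\in\mathcal G$, with marginals exactly $\gamma_{l,t}$.

Suppose first that the branch is observed. The likelihood ratio is $1+tg$ on the first branch and $(\pi/\pi_t)^{k-1}\prod_lq_{l,t}/q_l$ on the second. It is differentiable in $L^2$ at $t=0$, because normal likelihood ratios are, $q_l\ge\epsilon$, and the coordinates on the second branch are independent. Its derivative $S_g$ equals $g$ on the first branch, and on the second it equals
$$\sum_l\frac{s_l-\Lambda_lg}{q_l}+\frac{k-1}{\pi}\,\mathbf E_P[\alpha g].\tag{9}$$
The map $g\mapsto S_g$ extends continuously to $L^2(P)$.

We evaluate this extension at $g=\nu_ef$. With $c_l=\gamma_l(q_lf_l)/\pi$, the definition of $s_l$ and the identity $\mathbf E_{P^M}\nu_ef=0$ give
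$$s_l=\Lambda_lg+q_l\Big(f_l+\sum_{j\ne l}c_j\Big),\qquad\mathbf E_P[\alpha g]=-\pi\sum_jc_j .$$
So (9) equals $\sum_lf_l$. Thus $S_g=\nu_ef$ on both branches, and its second moment is $V(P^M)$. A sufficiently close bounded approximation $g$ of $\nu_ef$ therefore has $\mathbf ES_g^2\le V(P^M)+\epsilon'$.

Forgetting the branch replaces the likelihood ratio and its derivative by conditional expectations. This preserves differentiability and does not increase the second moment. The resulting derivative $S$ is non-zero, since $\mathbf E_{P^M}[S\,\nu_e\psi]=\langle s,\psi\rangle>0$. $\square$

### Parameter Estimation for Tree-like Features

We prove Proposition 1. A conjunction is *tree-like* [9] if it can be emptied by repeatedly deleting an atom with at most one variable, or a variable that occurs in at most one atom.

Give each variable $Y$ a complex weight function $u_Y$ on the terms occurring in $H$, with weight zero on terms it may not take. The sum
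$$\sum_{\vartheta:\,H\models\varphi\vartheta}\ \prod_Yu_Y(Y\vartheta)\tag{10}$$
can be computed by standard variable elimination [1]. Attach to each atom the table of its satisfying assignments, all with value one, and follow the deletions.

- To delete a variable, multiply its weight into the table of its atom and sum it out.
- To delete an atom with one variable, multiply its table into that variable's weight.
- Atoms without variables, and variables without atoms, contribute scalar factors.

Each step preserves (10), and no table grows. The cost is therefore polynomial.

Suitable weights in (10) give the size of a sample set, its first and second moments, and its characteristic function $\chi_{il}(\omega)=\nu^l_{e_i}\exp(\mathrm i\omega^T\cdot)$. By (3), these determine all $y(e_i)$ and $z(e_i)$, as well as $\bar\tau_I$ and $\nu_IF$. The vector $\hat\beta$ solves a linear system of order $2p$.

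It remains to compute $U_IF$. Put $a_\pm=(1\pm\sqrt{n-1})/n$. The draws are conditionally independent, so
$$U_IF_j=w_j\binom{n}{n/2}^{-1}[t^{n/2}]\prod_{i\in I}\big(\chi_{il_j}(a_-\omega_j)+t\,\chi_{il_j}(a_+\omega_j)\big),$$
where $[t^{n/2}]$ extracts the coefficient of $t^{n/2}$. Multiplying out the product takes $O(n^2)$ operations. Repeating the computation for each entry of each mean and covariance completes the proof. $\square$

## References

1. M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions asked frequently. In *PODS*, 2016.
2. P. J. Bickel, Y. Ritov, and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics*, 19(3):1316–1346, 1991.
3. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1):C1–C68, 2018.
4. B. E. Hansen. A modern Gauss–Markov theorem. *Econometrica*, 90(3):1283–1294, 2022.
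5. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
6. E. B. Hoffman, P. K. Sen, and C. R. Weinberg. Within-cluster resampling. *Biometrika*, 88(4):1121–1134, 2001.
7. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
8. A. N. Kolmogorov. Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 14:303–326, 1950.
9. O. Kuželka, A. Szabóová, M. Holec, and F. Železný. Gaussian logic for predictive classification. In *ECML PKDD*, 2011.
10. L. Lei and J. Wooldridge. What estimators are unbiased for linear models? arXiv:2212.14185.
11. L. Liu, R. Mehta, S. Pal, and Z. Harchaoui. The benefits of balance: From information projections to variance reduction. arXiv:2408.15065.
12. P. J. McCarthy. Pseudo-replication: Half samples. *Review of the International Statistical Institute*, 37:239–264, 1969.
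13. I. Medovikov, V. Panchenko, and A. Prokhorov. Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.
14. J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360:1055–1063, 2022.
15. H. Peng and A. Schick. Improving efficient marginal estimators in bivariate models with parametric marginals. Manuscript, math.iupui.edu/~hanxpeng/para-imp.pdf.
16. G. Pólya. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Mathematische Zeitschrift*, 18:96–108, 1923.
17. H. Teicher. On the mixture of distributions. *Annals of Mathematical Statistics*, 31(1):55–73, 1960.
18. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
19. T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.
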